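\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.54cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bm}{\boldsymbol}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bg}{{\bm\gamma}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\gt}{\tilde{\bm\gamma}}
\newcommand{\xit}{\tilde{\bm\xi}}
\newcommand{\yt}{\tilde{\bm y}}
\newcommand{\et}{\tilde{\bm\eta}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}

\title{Polynomial Sample Complexity for High-Dimensional\\ Contextual Stochastic Optimization using Kernel Decision Rules}
\author{Claude}
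\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies data-driven contextual stochastic optimization with $p$ covariates, $d$ decision variables, and a conditional objective that is only known to be Lipschitz continuous. The existing guarantees for kernel regression require a sample size exponential in $p$, and the usual remedies restrict how the outcome depends on the covariates. We show that regularity of the covariate distribution is enough to remove the exponential dependence. If the covariates follow an \emph{unknown} strongly log-concave distribution, one convex program returns a policy with expected suboptimality $\epsilon$ from $p^{\tilde O(d/\epsilon^2)}$ samples for convex losses, and from $p^{\tilde O(d^2/\epsilon^2)}$ samples for generic losses. Both exponents are optimal up to logarithmic factors. In the same setting, the Nadaraya-Watson approximation needs $e^{\Omega(p)}$ samples with any nonnegative kernel and any bandwidth. For arbitrary log-concave covariates with bounded covariance, we obtain the subexponential bound $e^{O(\sqrt p\log p)}$. The main tool is a dimension-free inequality stating that Gaussian noise damps the functions orthogonal to low-degree polynomials at least as fast under a strongly log-concave distribution as under the Gaussian distribution.
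\end{abstract}

\section{Introduction}
Operational decisions are often taken after a large number of covariates has been observed. Given the covariate vector $\bg\in\RR^p$, the decision maker would like to solve
\begin{equation}\label{eq:cso}
\min_{\bx\in\mathcal X}\;\Big\{F(\bx,\bg)\coloneqq\EE[\ell(\bx,\xit)\,|\,\gt=\bg]\Big\},
\end{equation}
where $\mathcal X\subset\RR^d$ is the feasible set, $\ell$ is a known loss function, and $\xit$ collects the uncertain parameters. The distribution of $(\xit,\gt)$ is accessible only through independent observations $\{(\bxi^i,\bg^i)\}_{i=1}^n$. The Nadaraya-Watson approach replaces \eqref{eq:cso} with
\begin{equation}\tag{$\mathcal{NW}$}\label{eq:nw}
\min_{\bx\in\mathcal X}\;\sum_{i=1}^n w_i\,\ell(\bx,\bxi^i),
\end{equation}
where the weights $w_i\ge0$ sum to one and favor the observations near $\bg$. Wang, Hanasusanto and Ho~\cite{WHH} prove that roughly $\epsilon^{-(p+2)}$ samples yield an $\epsilon$-optimal decision when $F$ is Lipschitz continuous in $\bg$. They leave open the task of finding distributional settings in which this curse of dimensionality can be avoided.

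At a context $\bg$ fixed in advance, even Gaussian covariates do not help. Take $\ell(x,\xi)=\frac12+x\xi$ on $[-1,1]$, a standard Gaussian $\gt$, and $\tilde\xi=\pm\max\{0,\frac12-\|\gt-\bg\|\}$. The two signs call for opposite decisions at $\bg$, yet each observation distinguishes them with probability less than $2^{-p}$. We therefore evaluate a data-driven policy $\hat\bx(\cdot)$ at the contexts it will actually face, through the \emph{expected suboptimality}
\begin{equation}\label{eq:regret}
\mathcal R(\hat\bx)\coloneqq\EE\Big[F(\hat\bx(\gt),\gt)-\min_{\bx\in\mathcal X}F(\bx,\gt)\Big].
\end{equation}
The expectation is over the data, an independent context $\gt$, and any randomization in the policy. Averaging does not by itself remove the curse. If $\gt$ is uniform on $\{0,1\}^p$, then every $[0,1]$-valued function of $\gt$ is $1$-Lipschitz, and nothing can be inferred about unobserved contexts.

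We show that the curse disappears for a large nonparametric family of covariate distributions. Our method uses the polynomial kernel $\mathcal K(\bg,\bg')=(1+\bg^\top\bg')^k$ and solves the kernel decision rule problem
\begin{equation}\tag{$\mathcal{KDR}$}\label{eq:kdr}
\min_{\substack{\bz^1,\dots,\bz^n\in\mathcal Z\\ \bm\alpha^1,\dots,\bm\alpha^n\in\RR^m}}\;
\frac1n\sum_{i=1}^n\Bigg[\psi(\bz^i,\bxi^i)+L\,\bigg\|\bz^i-\sum_{j=1}^n\mathcal K(\bg^i,\bg^j)\bm\alpha^j\bigg\|\Bigg].
\end{equation}
If \eqref{eq:cso} is convex, we take $\mathcal Z=\mathcal X$ and $\psi=\ell$. Otherwise, $\mathcal Z$ is the set of probability distributions on a finite net of $\mathcal X$, and $\psi$ is the corresponding mean loss. In both cases $L$ is a Lipschitz constant of $\psi$, and \eqref{eq:kdr} is a convex program. The main point of the analysis is that the degree $k$ can be chosen independently of $p$.

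\subsection{Related Work}
Kernel weights were brought to problem \eqref{eq:cso} by Hannah et al.~\cite{HPB}. Bertsimas and Kallus~\cite{BK20} prove their asymptotic optimality, and finite-sample bounds appear in \cite{WHH,FCHW}. These bounds are exponential in $p$. Hong et al.~\cite{HHL} show that nonnegative weights cannot fully exploit higher-order smoothness. Approaches to a milder dependence on $p$ posit a regression model for $\xit$ \cite{KBL}, an index structure \cite{CL}, or a learned low-dimensional representation \cite{OD,YMZZS}. Linear, polynomial and kernel decision rules are studied in \cite{BR,BaK,BKo}. Our concern is how rich such a rule must be to approach the optimum of \eqref{eq:cso} in high dimensions.

In learning theory, smoothing by noise followed by polynomial approximation is a classical technique for Gaussian and product distributions \cite{KKMS,KOS,BOW}. Problem \eqref{eq:kdr} is a decision-making analogue of the $L^1$ polynomial regression of Kalai et al.~\cite{KKMS}. These arguments use an explicit orthogonal decomposition that diagonalizes the noise operator, which is not available for general dependent covariates. The closest work to ours is by Bizeul and Klartag~\cite{BiK}, who study scalar Lipschitz regression under log-concave distributions. They bound the risk of polynomial estimators in terms of the rate of polynomial approximation, and they obtain minimax rates when that rate matches the Gaussian one. Corollary~\ref{cor:jackson} below shows that the Gaussian rate holds for every strongly log-concave distribution. Passing from regression to optimization requires further work, because the number of decisions enters the exponent of $p$.

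The differential identities behind our key inequality are those of Klartag and Putterman~\cite{KP}, who prove that a Rayleigh quotient is monotone along the heat flow of a log-concave measure. Bounds on the covariances of tilted measures are known to imply Poincar\'e and log-Sobolev inequalities \cite{BB,CE}, which corresponds to degree $k=0$ in our setting. Relating a monotone quotient to an order of vanishing is the frequency function method of unique continuation \cite{Poon}. We apply that method at infinite noise, where orthogonality to polynomials forces a high order of vanishing. We are not aware of an earlier statement of the resulting inequality for $k\geq1$.

\subsection{Contribution}
The paper establishes the following results.
\begin{enumerate}
\item We prove a suboptimality bound for \eqref{eq:kdr} whose sample requirement is polynomial in $p$ (Theorem~\ref{thm:main}). It covers all strongly log-concave covariate distributions, among others. The method does not know the distribution, and no sparsity, index structure or higher-order smoothness is assumed. For general log-concave covariates, the requirement is subexponential (Theorem~\ref{thm:logconcave}).
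\item We prove a dimension-free inequality that replaces the Hermite expansion for dependent, non-Gaussian covariates (Proposition~\ref{prop:damping}). It is sharp for strongly log-concave distributions.
\item We show that, up to logarithmic factors, the optimal exponent is $d/\epsilon^2$ for convex losses and $d^2/\epsilon^2$ for generic losses. We also show that \eqref{eq:nw} remains exponential in $p$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\noindent\textbf{Notation and terminology} Vectors are set in bold. Generic random vectors carry a tilde, which we omit for the samples. We write $[n]=\{1,\dots,n\}$, and we use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and $L^2$ norms. The distribution of $\gt$ is $\mu$. The space of polynomials on $\RR^p$ of total degree at most $k$ is $\mathcal P_k$, and $\Pi_k$ is the orthogonal projection onto it in $L^2(\mu)$. We call $\mu$ \emph{strongly log-concave with scale $\sigma$} if it has a density $e^{-U}$ such that $U(\bg)-\|\bg\|^2/(2\sigma^2)$ is convex, where $U$ may take the value $+\infty$. A random variable $W$ is sub-Gaussian with variance proxy $v$ if $\EE e^{\lambda(W-\EE W)}\le e^{\lambda^2v/2}$ for all $\lambda\in\RR$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\tilde O$ hides powers of $\log(1/\epsilon)$. Minimizers are always selected measurably.

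\section{Polynomial Sample Complexity Bounds}\label{sec:upper}
For $t\ge0$ and $\bm\theta\in\RR^p$, define the tilted distribution
\[
\mu_{t,\bm\theta}(\mathrm d\bg)\;\propto\;\exp\big(\bm\theta^\top\bg-t\|\bg\|^2/2\big)\,\mu(\mathrm d\bg).
\]
We work under three conditions.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item The set $\mathcal X$ is nonempty and compact.\label{a1}
\item There are $\sigma>0$ and $\kappa\ge1$ with the following properties. For all $t\ge0$ and $\bm\theta$, the distribution $\mu_{t,\bm\theta}$ exists and has covariance matrix at most $\sigma^2\bm I$. For $t>0$, every $1$-Lipschitz function is sub-Gaussian under $\mu_{t,\bm\theta}$ with variance proxy $\kappa/t$.\label{a2}
\item The loss takes values in $[0,1]$ and is $L_x$-Lipschitz in $\bx$. For each $\bx$, the function $F(\bx,\cdot)$ is $L_\gamma$-Lipschitz.\label{a3}
\end{enumerate}
Conditions \ref{a1} and \ref{a3} are those of \cite{WHH}, apart from the closedness of $\mathcal X$. Condition \ref{a2} takes the place of their lower bound on the density. By the Bakry-\'Emery criterion, the Holley-Stroock perturbation lemma, tensorization and Herbst's argument \cite[Chapter~5]{BGL}, it holds in the following two cases.
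\begin{itemize}
\item The distribution $\mu$ is strongly log-concave with scale $\sigma$. Then $\mu_{t,\bm\theta}$ is strongly log-concave with scale $(t+\sigma^{-2})^{-1/2}$, so we may take $\kappa=1$. An example is a nondegenerate Gaussian with covariance at most $\sigma^2\bm I$, conditioned on an arbitrary convex set of positive probability.
\item The covariates form independent blocks. Each block is supported in a ball of radius $\sigma$, and its density is a log-concave function times a factor with values in $[1,\kappa]$. Here the tilts factorize over the blocks. The uniform distribution on $[0,1]^p$ has $\sigma=1/2$ and $\kappa=1$.
\end{itemize}
The parameter $\sigma$ bounds the standard deviation in a single direction. Two independent contexts can still be at a distance of order $\sigma\sqrt p$, so \ref{a2} does not impose a low intrinsic dimension.

We now specify \eqref{eq:kdr} for a target accuracy $\epsilon\in(0,1]$. Let $\mathcal X_\tau=\{\bx_1,\dots,\bx_M\}\subset\mathcal X$ be a net of radius $\tau=\epsilon/(4L_x)$.
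\begin{itemize}
\item \emph{Convex case.} If $\mathcal X$ and all functions $\ell(\cdot,\bxi)$ are convex, set $m=d$, $\mathcal Z=\mathcal X$, $\psi=\ell$ and $L=L_x$.
\item \emph{Generic case.} Set $m=M$, let $\mathcal Z$ be the probability simplex in $\RR^M$, and set $\psi(\bz,\bxi)=\sum_jz_j\ell(\bx_j,\bxi)$ and $L=\sqrt M$. To implement $\bz$ means to choose $\bx_j$ with probability $z_j$.
\end{itemize}
Let $B=\max\{1,L\diam\mathcal Z\}$. Let $T:\RR^m\to\mathcal Z$ be the Euclidean projection onto the smallest axis-parallel box containing $\mathcal Z$, followed by the Euclidean projection onto $\mathcal Z$. Given an optimal solution of \eqref{eq:kdr}, the policy $\hat\bx$ implements $T\big(\sum_j\mathcal K(\bg,\bg^j)\hat{\bm\alpha}^j\big)$ at the context $\bg$. Its performance is described by our main theorem.

\begin{theorem}\label{thm:main}
Assume \ref{a1}--\ref{a3}, and set
\[
A=\max\left\{1,\frac{64\sigma^2L_\gamma^2\log M}{\epsilon^2}\right\},\qquad
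k=\left\lceil 2\kappa(eA)^\kappa\log\frac{4B}{\epsilon}\right\rceil.
\]
Then the policy obtained from \eqref{eq:kdr} satisfies $\mathcal R(\hat\bx)\le\epsilon$ whenever
\[
n\;\ge\;\frac{Cm}{\epsilon^2}\binom{p+k}{k}\log\frac{4mB}{\epsilon}.
\]
\end{theorem}

Since $k$ does not depend on $p$, both the sample size and the size of the convex program are polynomial in $p$. We record what this means for the sample complexity before turning to the proof. Let $\mathcal X$ be the unit ball, and normalize $\sigma=\kappa=L_x=L_\gamma=1$. Define $n_{\rm gen}$ as the least $n$ such that, for every admissible loss, some procedure attains $\mathcal R\le\epsilon$ under all admissible distributions. Define $n_{\rm cvx}$ in the same way for convex losses.

\begin{corollary}\label{cor:complexity}
There is a universal $\epsilon_0>0$ such that, for all $d\geq1$, $\epsilon\le\epsilon_0$ and $p\ge(d/\epsilon)^4$,
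\begin{align*}
c\,\frac{d}{\epsilon^2}\,\log p\;\le\;\log n_{\rm cvx}\;&\le\;C\,\frac{d\log^2(1/\epsilon)}{\epsilon^2}\,\log p,\\
c\,\frac{d^2\log^2(1/\epsilon)}{\epsilon^2}\;\le\;\log n_{\rm gen}\;&\le\;C\,\frac{d^2\log^2(1/\epsilon)}{\epsilon^2}\,\log p.
\end{align*}
The upper bounds hold for every $p\ge2$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
A volume argument gives a net with $M\le(1+8/\epsilon)^d$, so $A\le Cd\log(1/\epsilon)/\epsilon^2$. In the convex case, $m=d$ and $B=2$, hence $k\le CA\log(1/\epsilon)$. In the generic case, $m=M$ and $B\le\sqrt{2M}$, hence $k\le CAd\log(1/\epsilon)$. The upper bounds follow from $\binom{p+k}{k}\le(p+1)^k$. The lower bounds are parts (a) and (b) of Theorem~\ref{thm:lower}.
\end{proof}

Log-concavity alone, which allows exponential tails and uniform distributions on arbitrary convex bodies, still rules out exponential growth in $p$.

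\begin{theorem}\label{thm:logconcave}
Assume \ref{a1} and \ref{a3}, and let $\mu$ be any log-concave distribution with covariance at most $\sigma^2\bm I$. For fixed $\mathcal X,L_x,L_\gamma,\sigma$ and $\epsilon$, a procedure that does not know $\mu$ attains $\mathcal R\le\epsilon$ with $n=\exp(O(\sqrt p\log p))$ samples.
\end{theorem}

Both theorems rest on an inequality about noisy observations of the context. For $s>0$, let $\yt_s=\gt+\sqrt s\,\et$, where $\et$ is an independent standard Gaussian vector. Let $\rho_s$ be the density of $\yt_s$. Given $\yt_s=\by$, the distribution of $\gt$ is $\mu_{1/s,\by/s}$. Define the contraction
\[
Q_s:L^2(\mu)\to L^2(\rho_s),\qquad Q_su(\by)=\EE[u(\gt)\,|\,\yt_s=\by].
\]

\begin{proposition}[Dimension-Free Damping of High Degrees]\label{prop:damping}
Suppose that $\EE e^{a\|\gt\|^2}<\infty$ for some $a>0$. Let $\chi$ be a continuous function with $\Cov(\gt\,|\,\yt_s=\by)\preceq\chi(s)\bm I$ for all $s>0$ and $\by$. If $u\in L^2(\mu)$ is orthogonal to $\mathcal P_k$ and $\|u\|_2=1$, then
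\begin{equation}\label{eq:damping}
\|Q_su\|_2^2\le\exp\left(-(k+1)\int_0^s\exp\Big(-\int_r^\infty\frac{\chi(w)}{w^2}\,\mathrm dw\Big)\frac{\mathrm dr}{r}\right).
\end{equation}
Moreover, every such $u$ satisfies the following bounds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\mu$ is strongly log-concave with scale $\sigma$, then $\|Q_su\|_2^2\le(1+s/\sigma^2)^{-(k+1)}$.
\item If \ref{a2} holds and $\kappa s\le\sigma^2$, then $\|Q_su\|_2^2\le\exp\big(-\frac{k+1}{\kappa}\big(\frac{\kappa s}{e\sigma^2}\big)^\kappa\big)$.
\item If $\mu$ is log-concave and its support has diameter at most $R$, then
$\|Q_su\|_2^2\le\exp\big(-\min\big\{k+1,\frac{(k+1)^2s}{10R^2}\big\}\big)$.
\end{enumerate}
\end{proposition}

Equality holds in (i) when $\mu=\mathcal N(\bm0,\sigma^2\bm I)$ and $u$ is a Hermite polynomial of degree $k+1$. The proof has two ingredients. First, $\|Q_su\|_2^2$ decays at least like $s^{-(k+1)}$ as $s\to\infty$, with a constant that may depend badly on $p$. Second, a monotonicity formula transfers the \emph{exponent} of this decay to every $s$, so the constant plays no role.

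\begin{proof}[Proof of Proposition~\ref{prop:damping}]
By translation, we may assume that $\EE\gt=\bm0$. We may also assume that $u$ has polynomial growth, since applying $\mathrm{Id}-\Pi_k$ to bounded functions gives a dense subset of $\mathcal P_k^\perp$. Write $g=Q_su$, $\rho=\rho_s$ and $V=-\log\rho$, all viewed as functions of $(s,\by)$. Define
\[
H(s)=\int g^2\rho\,\mathrm d\by,\qquad I(s)=\int\|\nabla g\|^2\rho\,\mathrm d\by.
\]
Differentiating the Gaussian convolution gives
\begin{equation}\label{eq:tweedie}
\nabla V=\frac{\by-\EE[\gt\,|\,\yt_s=\by]}{s},\qquad
\nabla^2V=\frac{\bm I}{s}-\frac{\Cov(\gt\,|\,\yt_s=\by)}{s^2}\succeq\Big(\frac1s-\frac{\chi(s)}{s^2}\Big)\bm I.
\end{equation}

\emph{Step 1: Regularity.} Jensen's inequality yields
\[
\EE\big[e^{\|\gt-\by\|^2/(2s)}\,\big|\,\yt_s=\by\big]=\Big(\EE e^{-\|\gt-\by\|^2/(2s)}\Big)^{-1}\le e^{\EE\|\gt-\by\|^2/(2s)}.
\]
If $W\geq0$ and $\EE e^W\le e^K$, then $\EE W^j\le C_j(1+K)^j$. Hence all conditional moments of $\gt$ grow at most polynomially in $\by$, locally uniformly in $s>0$. Every partial derivative of $g$ and of $\nabla V$ is a polynomial in $\by$, $1/s$ and conditional expectations of functions of polynomial growth. It therefore has polynomial growth as well. The density $\rho_s$ has all moments, and $\rho_s\le(s_2/s_1)^{p/2}\rho_{s_2}$ for $s\in[s_1,s_2]$. These facts justify all the differentiations under the integral sign and integrations by parts below.

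\emph{Step 2: Decay at infinity.} Let $\varphi_s$ be the density of $\mathcal N(\bm0,s\bm I)$, and put $\Lambda(\by,\bg)=e^{\by^\top\bg/s-\|\bg\|^2/(2s)}$. Then
\[
\rho(\by)=\varphi_s(\by)\,\EE\Lambda(\by,\gt)\ge\varphi_s(\by)\,e^{-\EE\|\gt\|^2/(2s)},\qquad
g(\by)\rho(\by)=\varphi_s(\by)\,\EE[u(\gt)\Lambda(\by,\gt)],
\]
where the inequality is Jensen's. We also have $\int\Lambda(\by,\bg)\Lambda(\by,\bg')\varphi_s(\by)\,\mathrm d\by=e^{\bg^\top\bg'/s}$. With $\gt'$ an independent copy of $\gt$, it follows that
\begin{equation}\label{eq:infinity}
H(s)\le e^{\frac{\EE\|\gt\|^2}{2s}}\,\EE\Big[u(\gt)u(\gt')e^{\gt^\top\gt'/s}\Big]
=e^{\frac{\EE\|\gt\|^2}{2s}}\,\EE\Bigg[u(\gt)u(\gt')\sum_{j>k}\frac{(\gt^\top\gt')^j}{j!\,s^j}\Bigg].
\end{equation}
The terms with $j\le k$ vanish because $u\perp\mathcal P_k$. The remaining series is at most $|\gt^\top\gt'/s|^{k+1}e^{|\gt^\top\gt'|/s}$ in absolute value. Since $\EE e^{a\|\gt\|^2}<\infty$, we conclude that
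\begin{equation}\label{eq:order}
H(s)=O\big(s^{-(k+1)}\big)\qquad\text{as }s\to\infty.
\end{equation}

\emph{Step 3: Monotonicity.} Introduce the operators
\[
\mathcal L=\Delta-\nabla V^\top\nabla,\qquad \mathcal D=\partial_s-\tfrac12\Delta+\nabla V^\top\nabla.
\]
Both $\rho$ and $g\rho$ solve the heat equation $\partial_s=\frac12\Delta$, so $\mathcal Dg=0$. Differentiating in $\by$ gives $\mathcal D\nabla g=-\nabla^2V\,\nabla g$. For a smooth function $\phi$ whose derivatives have polynomial growth, we have $\int(\mathcal L\phi)\rho=0$, and hence
\[
\frac{\mathrm d}{\mathrm ds}\int\phi\rho=\int\big(\partial_s\phi+\tfrac12\Delta\phi\big)\rho=\int(\mathcal D\phi)\rho.
\]
Using $\mathcal D(\phi^2)=2\phi\mathcal D\phi-\|\nabla\phi\|^2$, we obtain
\begin{equation}\label{eq:derivatives}
H'=-I,\qquad I'=-\int\Big(\|\nabla^2g\|_F^2+2\nabla g^\top\nabla^2V\,\nabla g\Big)\rho.
\end{equation}
Integration by parts and the identity $\nabla\mathcal Lg=\mathcal L\nabla g-\nabla^2V\,\nabla g$ give
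\[
I=-\int g(\mathcal Lg)\rho,\qquad
\int(\mathcal Lg)^2\rho=\int\Big(\|\nabla^2g\|_F^2+\nabla g^\top\nabla^2V\,\nabla g\Big)\rho.
\]
The first of these implies $I^2\le H\int(\mathcal Lg)^2\rho$. Combining the second with \eqref{eq:derivatives} and \eqref{eq:tweedie}, we find that wherever $H>0$,
\[
I'=-\int(\mathcal Lg)^2\rho-\int\big(\nabla g^\top\nabla^2V\,\nabla g\big)\rho\le-\frac{I^2}{H}-\Big(\frac1s-\frac{\chi(s)}{s^2}\Big)I.
\]
Therefore the local decay exponent $\Phi(s)\coloneqq sI(s)/H(s)=-s(\log H)'(s)$ satisfies
\begin{equation}\label{eq:frequency}
\Phi'=\frac IH+\frac{sI'}{H}+\frac{sI^2}{H^2}\le\frac{\chi(s)}{s^2}\,\Phi.
\end{equation}
The function $H$ is nonincreasing. If $H(r)>0$, then Gr\"onwall's inequality bounds $\Phi$ on every bounded interval to the right of $r$, so $H$ cannot reach zero. Thus either $H\equiv0$, in which case there is nothing to prove, or $H>0$ everywhere.

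\emph{Step 4: Conclusion.} We may assume that $\int_1^\infty\chi(w)w^{-2}\,\mathrm dw<\infty$, since \eqref{eq:damping} is trivial otherwise. Fix $r>0$ and let $\beta=\Phi(r)\exp(\int_r^\infty\chi(w)w^{-2}\,\mathrm dw)$. By \eqref{eq:frequency}, $\Phi\le\beta$ on $[r,\infty)$, so $H(s)\ge H(r)(r/s)^\beta$ for all $s\ge r$. Comparison with \eqref{eq:order} forces $\beta\ge k+1$, that is,
\[
-(\log H)'(r)\ge\frac{k+1}{r}\exp\Big(-\int_r^\infty\frac{\chi(w)}{w^2}\,\mathrm dw\Big).
\]
Integrating over $(0,s)$ and using $H\le1$ proves \eqref{eq:damping}.

Under \ref{a2}, the logarithmic moment generating function of $\gt$ has Hessian at most $\sigma^2\bm I$. Hence $\gt$ is sub-Gaussian, and the integrability hypothesis holds in (i) and (ii). For (i), take $\chi(w)=w\sigma^2/(w+\sigma^2)$. The inner integral in \eqref{eq:damping} equals $\log(1+\sigma^2/r)$, and the outer one equals $\log(1+s/\sigma^2)$. For (ii), take $\chi(w)=\min\{\kappa w,\sigma^2\}$. For $r\le\sigma^2/\kappa$, the inner integral equals $\kappa\log(e\sigma^2/(\kappa r))$, so the outer one equals $\kappa^{-1}(\kappa s/(e\sigma^2))^\kappa$.

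For (iii), log-concavity allows $\chi(w)=w$. Then \eqref{eq:frequency} shows that $\Phi(s)/s$ is nonincreasing, so $\log H$ is convex. Put $S=10R^2/(k+1)$. Since $\|\gt\|\le R$, inequality \eqref{eq:infinity} gives
\[
H(S)\le e^{(k+1)/20}\sum_{j>k}\frac{(k+1)^j}{10^j\,j!}\le e^{(k+1)/20}\Big(\frac e{10}\Big)^{k+1}\le e^{-(k+1)}.
\]
For $s\geq S$, we have $H(s)\le H(S)$. For $s\le S$, convexity and $H\le1$ give $H(s)\le H(S)^{s/S}$. This proves (iii).
\end{proof}

One consequence is a Jackson-type theorem whose constant does not depend on the dimension.

\begin{corollary}\label{cor:jackson}
If $\mu$ is strongly log-concave with scale $\sigma$ and $f$ is $1$-Lipschitz, then $\|f-\Pi_kf\|_2\le C\sigma/\sqrt{k+1}$ for all $k\geq0$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:jackson}]
The variance of $f$ is at most $\sigma^2$, so we may assume that $k\ge3$. Let $u=f-\Pi_kf$ and $s_j=j\sigma^2/(k+1)$. Realize $(\yt_s)_{s\geq0}$ as a Brownian motion started at $\gt$. Then $u_j=\EE[u(\gt)|\yt_{s_j}]$ and $f_j=\EE[f(\gt)|\yt_{s_j}]$ are reverse martingales. Proposition~\ref{prop:damping}(i) gives $\|u_j-u_{j+1}\|_2\le\|u_j\|_2\le(1+j/4)^{-2}\|u\|_2$. The conditional variance of $f(\gt)$ given $\yt_s$ is at most $s$, so $\|f_j-f_{j+1}\|_2\le\|f_0-f_{j+1}\|_2\le\sqrt{s_{j+1}}$. By the orthogonality of martingale increments,
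\[
\|u\|_2^2=\EE[u_0f_0]=\sum_{j\ge0}\EE[(u_j-u_{j+1})(f_j-f_{j+1})]\le\frac{\sigma\|u\|_2}{\sqrt{k+1}}\sum_{j\ge0}\frac{\sqrt{j+1}}{(1+j/4)^2},
\]
and the last series converges.
\end{proof}

We can now prove the two theorems. An optimal policy need not be continuous, so we do not approximate it directly. We first average it over a resampled context, show that this costs little, and then approximate the average.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v^\star=\EE\min_{\bx}F(\bx,\gt)$ and $s=\sigma^2/(\kappa A)$.

\emph{Step 1: A smoothed policy.} Let $\bx^\circ(\bg)$ minimize $F(\cdot,\bg)$ over $\mathcal X_\tau$, so that $\EE F(\bx^\circ(\gt),\gt)\le v^\star+\epsilon/4$. Let $\bz^\circ(\bg)\in\mathcal Z$ represent this decision. It equals $\bx^\circ(\bg)$ in the convex case and the corresponding vertex of the simplex in the generic case.

Given $\yt_s$, draw $\gt'$ from $\mu_{1/s,\yt_s/s}$ using fresh randomness. Then $\gt'$ has distribution $\mu$, and $\gt,\gt'$ are conditionally independent and identically distributed given $\yt_s$. Moreover, $\gt'$ and $\xit$ are conditionally independent given $\gt$. Define
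\[
\bar\bz(\bg)=\EE[\bz^\circ(\gt')\,|\,\gt=\bg]\in\mathcal Z.
\]
The convexity of $\psi$ gives
\[
\EE\psi(\bar\bz(\gt),\xit)\le\EE F(\bx^\circ(\gt'),\gt)\le\EE F(\bx^\circ(\gt'),\gt')+\EE\max_{j\in[M]}\big[F(\bx_j,\gt)-F(\bx_j,\gt')\big].
\]
By \ref{a2} and \ref{a3}, conditionally on $\yt_s$, each of the $M$ differences is centered and sub-Gaussian with variance proxy $2\kappa sL_\gamma^2$. Their expected maximum is thus at most $2L_\gamma\sqrt{\kappa s\log M}\le\epsilon/4$. Hence
\begin{equation}\label{eq:smoothed}
\EE\psi(\bar\bz(\gt),\xit)\le v^\star+\epsilon/2.
\end{equation}

\emph{Step 2: Polynomial approximation.} The adjoint of $Q_s$ is $Q_s^*g(\bg)=\EE[g(\yt_s)|\gt=\bg]$. For any fixed $\bz_0\in\mathcal Z$, we therefore have $\bar\bz-\bz_0=Q_s^*Q_s(\bz^\circ-\bz_0)$, coordinate by coordinate. Proposition~\ref{prop:damping}(ii) and the choice of $k$ give the operator norm bound
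\[
\|(\mathrm{Id}-\Pi_k)Q_s^*\|=\|Q_s(\mathrm{Id}-\Pi_k)\|\le\exp\Big(-\frac{k+1}{2\kappa(eA)^\kappa}\Big)\le\frac{\epsilon}{4B}.
\]
Summing the squared errors over the coordinates, we see that $\bm P^\star=\Pi_k\bar\bz\in\mathcal P_k^m$ satisfies
\begin{equation}\label{eq:approx}
L\,\EE\|\bm P^\star(\gt)-\bar\bz(\gt)\|\le L\cdot\frac{\epsilon}{4B}\cdot\diam\mathcal Z\le\frac\epsilon4.
\end{equation}

\emph{Step 3: Uniform convergence.} Let $\mathcal G$ be the class of $[0,1]$-valued functions $(\bg,\bxi)\mapsto\psi(T\bm P(\bg),\bxi)$ with $\bm P\in\mathcal P_k^m$. The space $\mathcal P_k$ has dimension $N_k=\binom{p+k}{k}$. After projection onto the box, each coordinate of $\bm P$ thus ranges over a class of pseudo-dimension at most $N_k$, with values in an interval of length at most $\diam\mathcal Z$.

By Haussler's theorem \cite{Hau}, a $[0,1]$-valued class of pseudo-dimension at most $N_k$ has an $L^1$ cover of radius $\alpha$ and size at most $e(N_k+1)(2e/\alpha)^{N_k}$, under any probability measure. Apply this to each rescaled coordinate with $\alpha=\epsilon/(16mB)$. We obtain an empirical $L^1$ cover of $\mathcal G$ of radius $\epsilon/16$, whose size has logarithm at most $CmN_k\log(4mB/\epsilon)$. Symmetrization and the sub-Gaussian maximal inequality then give
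\begin{equation}\label{eq:uniform}
\EE\sup_{h\in\mathcal G}\Big(\EE h(\gt,\xit)-\frac1n\sum_{i=1}^nh(\bg^i,\bxi^i)\Big)\le\frac\epsilon8+C\sqrt{\frac{mN_k\log(4mB/\epsilon)}{n}}\le\frac\epsilon4,
\end{equation}
provided that the constant in the theorem is large enough.

\emph{Step 4: Comparison.} Define $\bar\psi(\bz,\bxi)=\min_{\bz'\in\mathcal Z}\{\psi(\bz',\bxi)+L\|\bz-\bz'\|\}$ for $\bz\in\RR^m$. The map $T$ is $1$-Lipschitz and fixes $\mathcal Z$, so $\psi(T\bz,\bxi)\le\bar\psi(\bz,\bxi)$. The kernel $\mathcal K$ is the inner product of a feature map whose components span $\mathcal P_k$. Hence the range of its Gram matrix is $\{(P(\bg^i))_{i\in[n]}:P\in\mathcal P_k\}$. It follows that $\hat{\bm P}=\sum_j\mathcal K(\cdot,\bg^j)\hat{\bm\alpha}^j$ minimizes $\frac1n\sum_i\bar\psi(\bm P(\bg^i),\bxi^i)$ over all of $\mathcal P_k^m$. The minimum is attained because the objective is continuous and coercive in the fitted values. Using \eqref{eq:uniform}, the optimality of $\hat{\bm P}$, and then \eqref{eq:approx} and \eqref{eq:smoothed}, we get
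\begin{align*}
\EE\psi(T\hat{\bm P}(\gt),\xit)
&\le\EE\Big[\frac1n\sum_{i=1}^n\bar\psi(\hat{\bm P}(\bg^i),\bxi^i)\Big]+\frac\epsilon4
\le\EE\bar\psi(\bm P^\star(\gt),\xit)+\frac\epsilon4\\
&\le\EE\psi(\bar\bz(\gt),\xit)+\frac\epsilon2\le v^\star+\epsilon.
\end{align*}
The left-hand side equals $v^\star+\mathcal R(\hat\bx)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
It suffices to attain $\mathcal R\le5\epsilon$. Let $\mathcal B$ be the ball of radius $R=\sigma\sqrt{2p/\epsilon}$ around $\bg^1$. Discard the first observation and all observations whose contexts lie outside $\mathcal B$, and solve \eqref{eq:kdr} with the rest. If none remain, use any policy.

Markov's inequality gives $\EE\mu(\mathcal B^c)\le2\sigma^2p/R^2=\epsilon$, so $\mu(\mathcal B)\ge1/2$ with probability at least $1-2\epsilon$. On this event, at least $(n-1)/4$ observations are retained, except with probability $e^{-(n-1)/8}$. Given $\bg^1$ and their number, the retained observations are independent draws from the joint distribution conditioned on $\gt\in\mathcal B$.

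The conditioned covariate distribution is log-concave, so it satisfies the sub-Gaussian part of \ref{a2} with $\kappa=1$. Steps 1, 3 and 4 of the preceding proof therefore apply with $s=\sigma^2/A$. In Step 2, we use Proposition~\ref{prop:damping}(iii) with diameter $2R$, which requires
\[
\min\Big\{k+1,\frac{(k+1)^2s}{40R^2}\Big\}\ge2\log\frac{4B}{\epsilon}.
\]
This holds for some $k=O(\sqrt p)$, and then $N_k=\exp(O(\sqrt p\log p))$. For a sample size of this order, the expected suboptimality conditional on $\gt\in\mathcal B$ is at most $\epsilon$ on the events above. Since the loss lies in $[0,1]$, we obtain $\mathcal R\le\epsilon+\epsilon+2\epsilon+e^{-(n-1)/8}\le5\epsilon$.
\end{proof}

\section{Sample Complexity Lower Bounds}\label{sec:lower}
In this section, an \emph{instance} consists of a loss on the unit ball of $\RR^d$ and a joint distribution with $\gt\sim\mathcal N(\bm0,\bm I)$, such that \ref{a3} holds with $L_x=L_\gamma=1$. The lower bounds therefore apply even if the covariate distribution is known. Procedures may be randomized.

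\begin{theorem}\label{thm:lower}
There is a universal $\epsilon_0>0$ such that \textup{(a)} and \textup{(b)} hold for all $d\geq1$, $\epsilon\le\epsilon_0$ and $p\ge(d/\epsilon)^4$. Part \textup{(c)} holds for all $n$ and $p$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\ell(\bx,\bxi)=\frac12+\bx^\top\bxi$ with $\|\bxi\|\le\frac12$. If $n\le p^{d/(512\epsilon^2)}$, then every procedure has $\mathcal R>\epsilon$ on some instance with this loss.
\item There is a loss such that, if $n\le\exp(cd^2\log^2(1/\epsilon)/\epsilon^2)$, then every procedure has $\mathcal R>\epsilon$ on some instance with this loss.
\item Let $d=1$, and let the weights in \eqref{eq:nw} be arbitrary functions of $(\bg,\bg^1,\dots,\bg^n)$ that are nonnegative and sum to one. On some instance with the loss in \textup{(a)}, the solution of \eqref{eq:nw} satisfies
\[
\mathcal R\ge\frac1{800}-\sqrt{\frac{2\log(2n)}{p}}-e^{-p/2}.
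\]
\end{enumerate}
\end{theorem}

Part (c) covers all nonnegative kernels, all bandwidths chosen from the covariates, and nearest-neighbor weights. Each of these needs $e^{\Omega(p)}$ samples to reach the accuracy $10^{-3}$, whereas \eqref{eq:kdr} needs $p^{O(1)}$. Part (a) uses smoothed random polynomials, in the spirit of the scalar entropy bounds in \cite{BiK}. The random linear forms in part (b) are related to Nazarov's random polytopes \cite{Naz}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part, we draw the instance at random and bound the average of $\mathcal R$ from below. The test observation is denoted by $(\bxi^0,\bg^0)$.

\emph{Part (a).} Put $a=4\epsilon$, $b=a/\sqrt d$ and $r=\lfloor p/d\rfloor$. Let $k$ be the largest even integer not exceeding $1/(2b^2)$. For small $\epsilon_0$, we have $a\le1/2$, $r\ge6$ and $8\le d/(64\epsilon^2)\le k\le d/(32\epsilon^2)$. Select $d$ disjoint blocks $\gt_1,\dots,\gt_d$ of $r$ covariates each. Let $\bm W_1,\dots,\bm W_d$ be independent tensors of order $k$ on $\RR^r$ with independent standard Gaussian entries. Define
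\[
g_j(\bm\zeta)=\big\langle\bm W_j,(\bm\zeta/\|\bm\zeta\|)^{\otimes k}\big\rangle,\qquad
\tilde{\bm\zeta}_j=\sqrt{1-b^2}\,\gt_j+b\,\et_j,\qquad
\tilde\xi_j=-b\sign g_j(\tilde{\bm\zeta}_j),
\]
where the $\et_j$ are independent standard Gaussian vectors, drawn afresh for every observation. Each $g_j$ is a Gaussian field whose covariance at two points is the $k$th power of the cosine of their angle.

We have $\|\xit\|\le a$. The function $\EE[\tilde\xi_j|\gt=\bg]$ depends only on block $j$. Its gradient is $-\sqrt{1-b^2}\,\EE[\et_j\sign g_j(\tilde{\bm\zeta}_j)|\gt=\bg]$, which has norm at most one. Since the blocks are disjoint, the map $\bg\mapsto\EE[\xit|\gt=\bg]$ is $1$-Lipschitz. Every realization of the tensors thus gives an instance.

Consider the policy $x_j^\dagger(\bg)=\sign g_j(\bg_j)/\sqrt d$, and let $\vartheta$ be the angle between $\gt_1$ and $\tilde{\bm\zeta}_1$. The distance from $\sqrt{1-b^2}\,\gt_1$ to the line spanned by $\tilde{\bm\zeta}_1$ is at most $b\|\et_1\|$. Hence $\EE\sin^2\vartheta\le\frac{b^2}{1-b^2}\cdot\frac r{r-2}\le2b^2$. Averaging over the tensors with the arcsine formula for Gaussian signs, we get
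\[
-\EE[\bx^\dagger(\gt)^\top\xit]=\frac{2a}{\pi}\,\EE\arcsin(\cos^k\vartheta)\ge\frac{2a}\pi\Big(1-\frac k2\,\EE\sin^2\vartheta\Big)\ge\frac a\pi.
\]

Now consider any procedure, and condition on all $\bg^i$ and $\bm\zeta^i_j$ for $0\le i\le n$. The array $(g_j(\bm\zeta^i_j))_{i,j}$ is Gaussian with covariance $\bm I+\bm E$, where $\bm E$ has zero diagonal. Its total variation distance from a standard Gaussian array is at most $2\|\bm E\|_F$. This is trivial if $\|\bm E\|_F>1/2$. Otherwise the relative entropy is at most $\|\bm E\|_F^2/2$, and Pinsker's inequality applies. For a standard Gaussian array, $\bxi^0$ would be centered and independent of $\hat\bx(\bg^0)$. The $2k$th moment of the cosine between two independent uniform directions in $\RR^r$ is at most $(2k/r)^k$. Therefore
\[
-\EE[\hat\bx(\bg^0)^\top\bxi^0]\le4a\,\EE\|\bm E\|_F\le4a\sqrt d\,(n+1)(2k/r)^{k/2}.
\]
We have $2k/r\le d^2/(8\epsilon^2p)\le p^{-1/2}$ and $n\le p^{k/8}$. For small $\epsilon_0$, we also have $p^{k/8}\ge p\ge128\sqrt d$. The right-hand side is thus at most $a/16$, and the average of $\mathcal R$ is at least $a(1/\pi-1/16)>\epsilon$.

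\emph{Part (b).} Put
\[
a=2\epsilon,\qquad M=\lceil(4\epsilon)^{-d}\rceil,\qquad N=\Big\lfloor\exp\Big(\frac{\log^2M}{(32a)^2}\Big)\Big\rfloor.
\]
It suffices to treat $n\le N^{1/256}$. Below, $o(1)$ refers to $\epsilon\to0$, uniformly in $d$ and $p\ge(d/\epsilon)^4$. Note that $\log N\le p/4096$, $M\to\infty$ and $\log M/\log N=o(1)$.

By a volume argument, the unit ball contains points $\bm v_1,\dots,\bm v_M$ at mutual distances at least $2a$. For $\bxi\in[0,a]^M$, define
\[
\ell(\bx,\bxi)=\min\Big\{a,\ \min_{l\in[M]}\big(\xi_l+\|\bx-\bm v_l\|\big)\Big\}.
\]
Draw independent vectors $\bu_1,\dots,\bu_N\sim\mathcal N(\bm0,\bm I/p)$ and independent uniform labels $\omega_1,\dots,\omega_N\in[M]$. Set
\[
\Delta_j(\bg)=\tfrac14\max_{j'\in[N]}(\bu_{j'}-\bu_j)^\top\bg,\qquad
\tilde\xi_l=\min\Big\{a,\min_{j:\,\omega_j=l}\Delta_j(\gt)\Big\},\qquad
J(\bg)=\{j:\Delta_j(\bg)<a\}.
\]
If all $\|\bu_j\|\le2$, then each $\Delta_j$ is $1$-Lipschitz, and we obtain an instance. Its optimal value is zero at every context. We bound four failure probabilities, all of which concern only the vectors $\bu_j$ and the contexts.

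First, standard Gaussian norm bounds show that $\|\bu_j\|\le2$ and $\|\bg^i\|\ge\sqrt p/2$ for all $j\in[N]$ and $0\le i\le n$, except with probability $Ne^{-p/2}+(n+1)e^{-p/8}=o(1)$.

Second, given a context $\bg^i$ of norm at least $\sqrt p/2$, the variables $Z^i_j=\sqrt p\,\bu_j^\top\bg^i/\|\bg^i\|$, $j\in[N]$, are independent standard Gaussians. For large $N$, their maximum is below $\sqrt{\log N}$ with probability at most $e^{-N^{1/3}}$. Hence $\max_j\bu_j^\top\bg^i\ge\frac12\sqrt{\log N}$ for all $i$, except with probability $o(1)$.

Third, if $\|\bg^0\|\geq\sqrt p/2$, every $j\in J(\bg^0)$ satisfies $Z_j^0>\max_{j'}Z^0_{j'}-8a$. Choose $z\in[0,\sqrt{2\log N}]$ with $N\PP(Z_1^0>z)=4$. The maximum is below $z$ with probability at most $e^{-4}$. The Gaussian hazard rate is at most $z+1$ on $(-\infty,z]$, so the expected number of indices with $Z_j^0>z-8a$ is at most
\[
4e^{8a(z+1)}\le4e^{16a\sqrt{\log N}}\le4\sqrt M.
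\]
Thus $|J(\bg^0)|\le M^{3/4}$, except with probability $e^{-4}+o(1)$.

Fourth, suppose that the three preceding events occur and that $j\in J(\bg^0)\cap J(\bg^i)$ for some $i\in[n]$. Then $\bu_j^\top\bg^i\ge\frac12\sqrt{\log N}-4a\ge\frac14\sqrt{\log N}$. Condition on $\bg^0$ and the vectors $\bu_j$, with all $\|\bu_j\|\le2$ and $|J(\bg^0)|\le M^{3/4}$. The last inequality then holds for some $j\in J(\bg^0)$ and $i\in[n]$ with probability at most $nM^{3/4}N^{-1/128}=o(1)$.

Outside these failure events, condition on the vectors, the contexts, the labels $\omega_j$ for $j\in\bigcup_{i\in[n]}J(\bg^i)$, and the randomness of the procedure. This determines the data and the decision $\hat\bx(\bg^0)$, while the labels in $J(\bg^0)$ remain uniform. At most one point $\bm v_l$ is at distance less than $a$ from the decision. The loss is less than $a$ only if there is such a point and $\omega_j=l$ for some $j\in J(\bg^0)$. This has conditional probability at most $M^{-1/4}$. Altogether, with probability at least $1-e^{-4}-o(1)\ge3/4$, the construction is an instance and the loss equals $a$. Some instance therefore has $\mathcal R\ge3a/4>\epsilon$.

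\emph{Part (c).} Let $\phi(t)=\min\{1,\max\{0,t\}\}$. Draw $\bu\sim\mathcal N(\bm0,\bm I/p)$ and an independent uniform $b\in[0,1]$, and set $\tilde\xi=\frac12(\phi(\bu^\top\gt)-b)$. This is an instance unless $\|\bu\|>2$, which has probability at most $e^{-p/2}$. Almost surely, the solution of \eqref{eq:nw} is $\sign(b-W)$, where $W=\sum_iw_i\phi(\bu^\top\bg^i)$.

Let $\bu_\perp$ be the component of $\bu$ orthogonal to $\bg^0$, and let $W_\perp=\sum_iw_i\phi(\bu_\perp^\top\bg^i)$. Because the weights form a probability vector,
\[
\EE|W-W_\perp|\le\EE\left[\frac{|\bu^\top\bg^0|}{\|\bg^0\|}\,\max_{i\in[n]}\frac{|(\bg^0)^\top\bg^i|}{\|\bg^0\|}\right]\le\sqrt{\frac{2\log(2n)}{p}}.
\]
Since $b$ is uniform, the same quantity bounds the probability that $\sign(b-W)\ne\sign(b-W_\perp)$.

Given the contexts and $b$, the decision $\sign(b-W_\perp)$ is independent of $\bu^\top\bg^0\sim\mathcal N(0,\|\bg^0\|^2/p)$. With probability at least $1/4$, we have $\|\bg^0\|\ge\sqrt p/2$ and $b\in[\frac14,\frac34]$. In that case, each of the events $\{\bu^\top\bg^0\le0\}$ and $\{\bu^\top\bg^0\ge1\}$ has conditional probability at least $1/50$. They call for opposite decisions, and the wrong decision has suboptimality at least $1/4$. The average suboptimality of $\sign(b-W_\perp)$ is thus at least $1/800$. Subtracting the two error probabilities gives the claim.
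\end{proof}

\section{Concluding Remarks}
The exponential sample requirement of kernel-weighted contextual optimization is not forced by the Lipschitz assumption on the objective. When the covariates satisfy \ref{a2} and performance is averaged over the context, a convex program learns a near-optimal policy from polynomially many samples, without estimating the covariate density. The exponential cost is instead governed by the number of decision variables and the accuracy. Convexity of the loss reduces the exponent from order $d^2/\epsilon^2$ to order $d/\epsilon^2$, up to logarithmic factors.

The degree in Theorem~\ref{thm:main} is large at practical accuracies. Theorem~\ref{thm:lower} shows that this is unavoidable in the worst case, so in applications the degree is better chosen on held-out data. Several questions remain open. The bounds of Corollary~\ref{cor:complexity} differ by a factor $\log^2(1/\epsilon)$ for convex losses and by a factor $\log p$ for generic losses. We do not know whether the power $\kappa$ in the degree is necessary, or whether Theorem~\ref{thm:logconcave} can be improved to a polynomial bound. Finally, our smoothing step resamples the whole context at once, and a nonanticipative version of it would be needed for multi-stage problems.

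\end{document}
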